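# A Square-Root Law for the Bernoulli Parameter of G-OPE in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Online Maximum a Posteriori Estimation (G-OPE) infers the topic proportions of a document by drawing the likelihood with probability $p$ and the prior with probability $1-p$ at each iteration. Its authors choose $p$ by grid search and suggest that good values depend on the document length $n$. We determine this dependence. For a class of models with a large number $K$ of topics, the worst-case loss in log predictive probability of a long run is, up to constant factors,
$$\psi(1-p)+\psi\Big(\frac1{n(1-p)}\Big)+\sqrt{\frac{\log K}{n}},$$
where $\psi(x)=x\log(e/x)$ for $x\le1$ and $\psi(x)=1$ otherwise. Every fixed $p$ is therefore inconsistent, including the original OPE. When $K$ is polynomial in $n$, the best choice is $p=1-\Theta(n^{-1/2})$. This choice is within a factor $O(\sqrt{\log n})$ of the minimax risk, and it attains the minimax rate for larger $K$.

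**Keywords.** Topic models, posterior inference, Bernoulli parameter, predictive risk, Frank-Wolfe algorithm.

## 1 Introduction

In Latent Dirichlet Allocation (LDA) [3], a document is a mixture of topics, and inference means estimating the weights of this mixture. Than and Doan [12] proposed the stochastic Frank-Wolfe method OPE for this task. At each iteration, a fair coin adds either the log likelihood or the log prior to a running objective. Vu, Bui, Than and Ichise [14] replaced the fair coin by one with bias $p$ and called the method G-OPE.

Their experiments show that $p$ strongly affects predictive probability, and they attribute the different best values on two corpora to document length. This raises a question: *how should $p$ depend on the length of the document, and what does a wrong choice cost?*

Convergence to stationary points cannot answer it, because the running objective has the same limit for every $p$. The answer lies in the time of the first prior draw, which is about $1/(1-p)$. No new topic can enter the estimate after that draw. If it comes early, too few topics are available. If it comes late, the estimate may already be spread over many small weights, which the prior then drives to zero together.

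Our contributions are the following:

- We bound the predictive risk of G-OPE for every $p$, every number of topics and every number $T\ge\sqrt n$ of iterations. The bound requires no condition number, no sparsity and no correctly specified model.
- We prove matching lower bounds, including the logarithms, for long runs with $K\ge n^2$ topics.
- We deduce exactly which choices of $p$ are consistent and which are optimal in order.

To our knowledge these are the first statistical risk bounds for OPE or G-OPE.

**Organization:** Section 2 recalls the algorithm and earlier results. Section 3 states the main theorem and proves the upper bound. Section 4 gives the hard instances and compares G-OPE with other estimators. Section 5 concludes, and Section 6 proves two auxiliary estimates.

**Notation:** $\Delta_K$ is the unit simplex, with vertices $\boldsymbol e_k$. The topics are the rows of a $K\times V$ stochastic matrix $\beta$ with positive entries, so $\theta\beta$ is a distribution on words. A document has word counts $d_j$ and length $n=\sum_jd_j$. For a function $\phi$ on words, $\hat E\phi=\frac1n\sum_jd_j\phi_j$ and $E_P\phi=\sum_jP_j\phi_j$. We write $q=1-p$, $x^+=\max(x,0)$, and $I(\cdot)$ for an indicator. The function $\psi$ of the abstract, with $\psi(0)=0$, is concave and nondecreasing on $[0,\infty)$.

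## 2 Related Work

For a Dirichlet parameter $\alpha\in(0,1)$, the maximum a posteriori (MAP) problem is to maximize $g_1+g_2$, where
$$g_1(\theta)=\sum_jd_j\log(\theta\beta)_j,\qquad g_2(\theta)=(\alpha-1)\sum_k\log\theta_k .$$
Sontag and Roy [11] studied its complexity. Algorithm 1 is the method of [14], and $p=1/2$ corresponds to OPE.

**Algorithm 1.** G-OPE [14]

> Start from any $\theta_1\in\Delta_K$ with positive coordinates. For $t=1,\dots,T$:
>
> 1. Independently draw the likelihood with probability $p$, or the prior with probability $q$. Let $a_t$ and $b_t$ count the likelihood and prior draws so far.
> 2. Set $F_t=\frac{a_t}{tp}g_1+\frac{b_t}{tq}g_2$.
> 3. Choose $k_t\in\arg\max_k\partial_kF_t(\theta_t)$.
> 4. Set $\theta_{t+1}=\theta_t+(\boldsymbol e_{k_t}-\theta_t)/t$.

The prior term is absent while $b_t=0$, and $\partial_kg_2(\theta)=-\infty$ when $\theta_k=0$. Ties may be broken by any rule that depends on the input and the draws so far. The version with a floor $\theta_k\ge\epsilon$, used in [12], is treated in Section 4.3.

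The analyses in [12, 14] concern stationary points of $g_1+g_2$. Bui et al. [4] extended the method to general MAP problems and interpreted the Bernoulli randomness as regularization. Than and Ho [13] applied Frank-Wolfe to the likelihood alone and controlled sparsity by stopping early, using the guarantee of Clarkson [5]. Arora et al. [1] and Bing et al. [2] bounded the error of other estimators of $\theta$ in terms of condition numbers of $\beta$.

The closest statistical results concern mixture density estimation. Li and Barron [9] and Rakhlin, Panchenko and Mukherjee [10] analyzed greedy and maximum likelihood fits. Dalalyan and Sebbar [6] showed that maximum likelihood attains the minimax rate $\sqrt{\log K/n}$ for large dictionaries of densities bounded above and below. Those procedures optimize the likelihood. G-OPE instead follows a random non-concave objective that is unbounded above, so its likelihood can deteriorate as the run continues. Determining the size of this deterioration is our main task.

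## 3 Predictive Risk of G-OPE

Let the $n$ words be drawn independently from a distribution $P$, and let $\theta^*$ maximize $E_P\log(\theta\beta)$ over $\Delta_K$. The loss in log predictive probability per held-out word is
$$\operatorname{Loss}(\theta)=E_P\log\frac{\theta^*\beta}{\theta\beta}\ \ge 0 .$$
When $P=\theta^*\beta$, this is the Kullback-Leibler divergence from $P$ to $\theta\beta$.

Put $\rho_j=\max_k\beta_{kj}/\min_k\beta_{kj}$. We consider all triples $(\beta,P,\theta^*)$ with $K$ topics and any vocabulary size such that
$$E_P\,\rho^2\le B,\qquad \beta_{kj}\le B\,(\theta^*\beta)_j\ \text{ for all }k,j. \tag{1}$$
This is weaker than the uniformly bounded ratios assumed in [10] and in the main results of [6]. Let $R_T(p)$ be the supremum of $E\operatorname{Loss}(\theta_{T+1})$ over this class. The expectation is over the document and the draws.

**Theorem 1 (Predictive risk of G-OPE).** *Fix $\alpha\in(0,1)$ and $B\ge9$, and put*
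$$\mathcal E=\psi(q)+\psi\Big(\frac1{nq}\Big)+\sqrt{\frac{\log K}n}.$$
*There are positive constants $C$, depending only on $B$, and $c,C_0,n_0$, depending only on $\alpha$, such that for every $p\in(0,1)$, every starting point and every tie-breaking rule:*

1. *If $n,K\ge2$ and $T\ge\sqrt n$, then $R_T(p)\le C\mathcal E$.*
2. *If $n\ge n_0$, $n^2\le K\le e^{n/2}$ and $T\ge C_0\max(n,1/q)$, then $R_T(p)\ge c\,\mathcal E$.*

Some condition on $T$ is necessary in part 2, since a run much shorter than $1/q$ rarely draws the prior at all. We prove part 1 here and part 2 in Section 4. Below, $C$ may change from line to line.

### 3.1 The First Prior Draw

Let $m$ be the number of likelihood draws before the first prior draw. Then $\Pr(m=i)=qp^i$ for $i\ge0$, and $E(m+1)=1/q$. Write
$$\pi_t=\theta_{t+1}=\frac1t\sum_{i\le t}\boldsymbol e_{k_i}.$$

**Lemma 1.** *Every $\pi_t$ has at most $\max(m,1)$ nonzero coordinates. If $m\ge1$, then $\pi_t$ and $\pi_m$ have the same support for all $t\ge m$.*

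**Proof:** For $t\ge\max(m,1)$ we have $b_{t+1}\ge1$. Thus $\partial_kF_{t+1}(\pi_t)$ is finite on the support of $\pi_t$ and equals $-\infty$ elsewhere. ∎

Define
$$u(\theta)=\frac{\theta\beta}{\theta^*\beta},\qquad h(\theta)=-\hat E\log u(\theta),\qquad s_k(\theta)=-\partial_kh(\theta)=\hat E\,\frac{\beta_k}{\theta\beta},\qquad L=\hat E\rho^2 .$$
The function $h$ is convex. On $\Delta_K$ we have $0<u\le B$, $|h|\le L$, $0\le s_k\le L$ and $\langle s(\theta),\theta\rangle=1$. The variable $L$ is independent of the draws and satisfies $L\ge1$ and $EL\le B$.

Along any segment of $\Delta_K$ parametrized by $[0,1]$, the second derivative of $h$ is at most $L$. Hence
$$h(\pi_{t+1})\le h(\pi_t)-\frac{s_{k_{t+1}}(\pi_t)-1}{t+1}+\frac L{(t+1)^2}. \tag{2}$$
For $1\le t<m$, the index $k_{t+1}$ maximizes $s_k(\pi_t)$. For $t\ge m\ge1$, it maximizes
$$s_k(\pi_t)-\frac{\gamma\lambda_t}{\pi_{t,k}},\qquad\text{where}\quad \gamma=\frac{1-\alpha}n,\quad\lambda_t=\frac{p\,b_{t+1}}{q\,a_{t+1}}. \tag{3}$$
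Put $\xi_t=\min(1,|\lambda_t-1|)$, with $\xi_t=1$ if $a_{t+1}=0$. The next two lemmas are proved in Section 6.

**Lemma 2.** *The variable $Z=\sup_\theta(\operatorname{Loss}(\theta)-h(\theta))$ satisfies $Z\ge0$, $h\ge-Z$ and $EZ\le2\sqrt{2B\log K/n}$.*

**Lemma 3.** *Let $q\le1/2$. On the event $1\le m\le t$,*
$$E[\lambda_t\mid m]\le1+\frac2{q(t+1)}.$$
*Moreover, $E[\lambda_tI(1\le m\le t)]\le3$ and $E\xi_t\le4/\sqrt{q(t+1)}$.*

### 3.2 Before the First Prior Draw

Step sizes $1/t$ give the error bound $(\log t)/t$, which is too large by a logarithm for Theorem 1. We show that the selected topics also support a better mixture. It uses the linear weights of Lacoste-Julien, Schmidt and Bach [8], who removed a similar logarithm for stochastic subgradient descent.

Let $\bar k_t,\bar\pi_t$ describe the run in which every draw is the likelihood. This run is determined by the document and agrees with the actual run for $t\le m$. For $i\ge1$ set
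$$\sigma_i=\sum_{t\le i}\omega_{it}\,\boldsymbol e_{\bar k_t},\qquad\omega_{it}=\frac{2t}{i(i+1)} .$$

**Lemma 4.** *We have $h(\bar\pi_t)\le L\psi(1/t)$ for all $t\ge1$, and*
$$E\big[h(\sigma_m)^+I(m\ge1)\big]\le C\big(\psi(q)+EZ\big).$$

**Proof:** Put $\varphi(x)=x-1-\log x\ge0$ and
$$x_t=u(\bar\pi_t),\qquad D_t=\hat E\varphi(1/x_t),\qquad H_t=t\,h(\bar\pi_t),\qquad H_0=0.$$
The largest score at $\bar\pi_t$ is at least
$$\langle s(\bar\pi_t),\theta^*\rangle=\hat E[1/x_t]=1+h(\bar\pi_t)+D_t .$$
So (2) gives $H_{t+1}\le H_t-D_t+L/(t+1)$, while $H_1\le L$. Summing proves the first claim. Since $h\ge-Z$, it also gives
$$\sum_{t\le M}D_t\le L\log(e(M+1))+(M+1)Z. \tag{4}$$

Fix $i$, and write $\omega_t=\omega_{it}$ and $y=u(\sigma_i)$. Summation by parts gives
$$y=2x_i-\sum_{t\le i}\omega_tx_t,\qquad 2h(\bar\pi_i)-\sum_{t\le i}\omega_th(\bar\pi_t)=\sum_{t\le i}\omega_t(H_t-H_{t-1})\le\frac{2L}i .$$
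Apply the identity $-\log x=\varphi(x)-(x-1)$ to $y$ and to each $x_t$. The affine terms cancel. Dropping $-2\varphi(x_i)$, we obtain
$$h(\sigma_i)\le\frac{2L}i+\hat E\Big[\varphi(y)+\sum_{t\le i}\omega_t\varphi(x_t)\Big]. \tag{5}$$

We bound the bracket for each word separately. On $(0,B]$ we have
$$\varphi(x)+(x-1)^2\le C\varphi(1/x), \tag{6}$$
because the ratio of the left side to $\varphi(1/x)$ has finite limits at $0$ and $1$. With $v_t=u(\boldsymbol e_{\bar k_t})\le B$, we also have
$$(ix_i)^2\le2\sum_{t\le i}v_t\sum_{l\le t}v_l\le2B\sum_{t\le i}tv_t=B\,i(i+1)\,y .$$
Thus $y\ge x_i^2/(2B)$. If $x_i\ge1/2$, then $y\in[1/(8B),B]$, and
$$\varphi(y)\le C(y-1)^2\le C\Big((x_i-1)^2+\sum_{t\le i}\omega_t(x_t-1)^2\Big).$$
If $x_i<1/2$, then $\varphi(y)\le B+\log(2B)+2\log(1/x_i)\le C\varphi(1/x_i)$. Together with (5) and (6), these bounds give
$$h(\sigma_i)^+\le A_i:=\frac{2L}i+C\Big(D_i+\sum_{t\le i}\omega_{it}D_t\Big).$$

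Since $\sum_{i\ge t}\omega_{it}=2$, inequality (4) yields $\sum_{i\le M}A_i\le C(L\log(e(M+1))+(M+1)Z)$. The $A_i$ are independent of $m$, and $\Pr(m=i)=q\Pr(m\ge i)$. Therefore, by Jensen's inequality,
$$E[A_mI(m\ge1)]=q\,E\sum_{i\le m}A_i\le C\big(q\log(e/q)+EZ\big).\qquad∎$$

### 3.3 After the First Prior Draw

The next lemma covers three periods of the run. In the first, the iterates catch up with $\sigma_m$. In the second, the prior may slowly damage the likelihood. In the third, $\lambda_t$ is close to $1$, and a bounded substitute for the prior limits all further damage.

**Lemma 5.** *Suppose that $1\le m\le n$ and $m\le t\le t'$. Then*
$$h(\pi_t)\le h(\sigma_m)^++L\psi(1/t)+2\gamma\sum_{i=m}^{t-1}\lambda_i, \tag{7}$$
$$h(\pi_{t+1})\le h(\pi_t)+\frac{\gamma m\lambda_t}{t+1}+\frac L{(t+1)^2}, \tag{8}$$
$$h(\pi_{t'})\le h(\pi_t)+4L\psi(m/n)+\sum_{i\ge t}\Big(\frac{10L\xi_i}{i+1}+\frac L{(i+1)^2}\Big). \tag{9}$$

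**Proof:** Let $S$ be the support of $\pi_m$, so that $|S|\le m$. Write $k=k_{t+1}$ and $s=s(\pi_t)$. By (3), every probability vector $\nu$ on $S$ satisfies
$$s_k-\frac{\gamma\lambda_t}{\pi_{t,k}}\ge\langle s,\nu\rangle-\gamma\lambda_t\sum_{l\in S}\frac{\nu_l}{\pi_{t,l}}. \tag{10}$$
Taking $\nu=\pi_t$ gives $s_k-1\ge-\gamma\lambda_tm$, and (8) follows from (2).

Next take $\nu=\sigma_m$. Coordinatewise, $\sigma_m\le2\pi_m\le(2t/m)\pi_t$, so the sum in (10) is at most $2t$. Convexity gives $\langle s,\sigma_m\rangle-1\ge h(\pi_t)-h(\sigma_m)$. Hence (2) implies
$$(t+1)h(\pi_{t+1})\le t\,h(\pi_t)+h(\sigma_m)+2\gamma t\lambda_t+\frac L{t+1}.$$
Summing from time $m$, where $m\,h(\pi_m)\le L\log(em)$ by Lemma 4, proves (7).

For (9), define
$$\chi(x)=\min(\gamma/x,\,4L),\qquad \chi(0)=4L,\qquad W(\theta)=\sum_l\int_0^{\theta_l}\chi(x)\,dx .$$
The function $W$ is concave and continuously differentiable. Since $\gamma m\le1$, every $\theta\in\Delta_K$ supported on $S$ satisfies
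$$0\le W(\theta)\le m\int_0^{1/m}\chi(x)\,dx=\psi(\gamma m)+\gamma m\log(4L)\le4L\psi(m/n). \tag{11}$$
Put $\tilde s_l=s_l-\chi(\pi_{t,l})\in[-4L,L]$. We claim that
$$\tilde s_k\ge\tilde s_l-10L\xi_t\quad\text{for all }l. \tag{12}$$
This is immediate if $\xi_t\ge1/2$. Otherwise $\lambda_t>1/2$, and (10) with $\nu=\pi_t$ gives $\gamma/\pi_{t,k}\le2L+\gamma m\le3L$. If $\chi(\pi_{t,l})=4L$, then $\tilde s_l\le-3L\le\tilde s_k$. If not, then (3) gives
$$\tilde s_k-\tilde s_l\ge(\lambda_t-1)\Big(\frac\gamma{\pi_{t,k}}-\frac\gamma{\pi_{t,l}}\Big)\ge-4L\xi_t .$$
This proves (12). By (2) and the concavity of $W$,
$$(h+W)(\pi_{t+1})-(h+W)(\pi_t)\le-\frac{\tilde s_k-\langle\tilde s,\pi_t\rangle}{t+1}+\frac L{(t+1)^2}\le\frac{10L\xi_t}{t+1}+\frac L{(t+1)^2}.$$
Summing and using (11) proves (9). ∎

**Proof of Theorem 1, part 1:** The loss never exceeds $E_P\log\rho\le B$, so we may assume $1/n\le q\le1/2$. One of $q$ and $1/(nq)$ is at least $n^{-1/2}$, which gives $\psi(n^{-1/2})\le\mathcal E$. Since $\operatorname{Loss}\le h+Z$, Lemma 2 reduces the task to bounding $Eh(\pi_T)$.

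The events $m=0$ and $m>n$ have total probability at most $q+1/(nq)$. They contribute at most $B(q+1/(nq))$.

Now let $1\le m\le n$. Put $t_0=\max(m,\lceil\sqrt n\rceil)$ and $t_1=\lceil n^2q\rceil\ge t_0$. If $T\le m$, Lemma 4 gives $h(\pi_T)\le L\psi(n^{-1/2})$. Otherwise apply (7) at time $t_0$, then (8) up to time $\min(T,t_1)$, and then (9) if $T>t_1$. In every case,
$$\begin{aligned}h(\pi_T)\le{}&h(\sigma_m)^++2L\psi(n^{-1/2})+4L\psi(m/n)\\&+\frac2n\sum_{m\le t<\sqrt n}\lambda_t+\frac mn\sum_{m\le t<t_1}\frac{\lambda_t}{t+1}+10L\sum_{t\ge t_1}\frac{\xi_t}{t+1}.\end{aligned}$$

Take expectations on the event $1\le m\le n$. Jensen's inequality gives $E\psi(m/n)\le\psi(1/(nq))$, so by Lemma 4 the first line contributes at most $C\mathcal E$. By Lemma 3, the first term of the second line contributes at most $6/\sqrt n$, and the last at most $80B/\sqrt{qt_1}\le80B/(nq)$. Given $m$, the middle term has expectation at most
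$$\frac mn\log\frac{t_1}m+\frac2{nq}\le\psi(m/n)+\frac mn\log(2nq)+\frac2{nq}.$$
Its contribution is thus at most $4\psi(1/(nq))$. ∎

## 4 Hard Instances

### 4.1 The Effect of a Small Parameter

Take a power of two $V>K$, and let $\eta_1,\dots,\eta_K\in\{\pm1\}^V$ be distinct nonconstant rows of the Sylvester-Hadamard matrix. They are orthogonal and each sums to zero. Put
$$\beta_{kj}=\frac{1+\eta_{kj}/2}V. \tag{13}$$
Then $\rho\le3$, so (1) holds for every $P$.

**Lemma 6.** *For the topics (13), let $\theta^*$ be uniform and $P=\theta^*\beta$. For all $p$ and $T\ge1$,*
$$E\operatorname{Loss}(\pi_T)\ge\frac{\psi(q)-1/K}{12}.$$

**Proof:** We use the standard obstruction to sparse approximation in a simplex [5, 7]. For distributions $P$ and $Q$, the divergence is at least $\sum_j(P_j-Q_j)^2/(2\max(P_j,Q_j))$. By orthogonality,
$$\operatorname{Loss}(\theta)\ge\frac1{12}\|\theta-\theta^*\|_2^2=\frac1{12}\Big(\|\theta\|_2^2-\frac1K\Big). \tag{14}$$
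Lemma 1 gives $\|\pi_T\|_2^2\ge1/\max(m,1)$. The expectation of the right side is $q+q\sum_{i\ge1}p^i/i=\psi(q)$. ∎

The same topics give the statistical term. We use [6, Theorem 3.1] with $D=K$, which states the following. Suppose $K$ densities on $[0,1]$ are bounded between positive constants, as are the eigenvalues of their Gram matrix after a common function is subtracted. Suppose also that $\log(1+eK)\le n$. Then for every estimator, the supremum over sampling densities of its expected Kullback-Leibler loss, in excess of that of the best mixture, is at least a constant times
$$\min\Big\{\frac Kn,\sqrt{\frac{\log(1+K/\sqrt n)}n}\Big\}.$$

View the topics (13) as step densities on $V$ equal intervals. Their values lie in $[1/2,3/2]$, and after subtracting $1$ their Gram matrix is one quarter of the identity. The excess loss of a mixture equals $\operatorname{Loss}$, where $P$ gives the probabilities of the intervals. Randomization does not help an estimator, because the loss is convex. Hence, for $n^2\le K\le e^{n/2}$, every estimator $\hat\theta$ satisfies
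$$\sup_PE\operatorname{Loss}(\hat\theta)\ge c\sqrt{\log K/n}. \tag{15}$$

### 4.2 The Effect of a Large Parameter

In the next instance the document is an equal mixture of just two topics, one of which has many near copies. The likelihood steps spread the weight of that topic over its copies. The prior then removes all of them.

**Lemma 7.** *Let $n\ge n_0$, $K\ge n^2$, $q\le n^{-1/2}$ and $T\ge C_0\max(n,1/q)$. There is an instance satisfying (1) with $B=3$ and $P=\theta^*\beta$, where $\theta^*$ has two nonzero coordinates, such that*
$$E\operatorname{Loss}(\pi_T)\ge c\,\psi(1/(nq)).$$

**Proof:** Put $N=K-1$ and
$$z=\min(1/q,n)\ge\sqrt n,\qquad\mu=\frac{\gamma z}{2000},\qquad r=\sqrt\mu<\frac1{40},\qquad\delta=\frac\mu{10}.$$
We take $n_0$ large enough that $z\ge60$. Number the topics $0,\dots,N$. The vocabulary consists of two special words $\mathsf x,\mathsf y$ and the ordinary words $1,\dots,N$. Table 1 gives the topics.

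**Table 1.** Word probabilities in the instance of Lemma 7

| Topic | $\mathsf x$ | $\mathsf y$ | Ordinary word $j$ |
|---|---|---|---|
| $0$ | $\mu r$ | $\mu(1-r)$ | $(1-\mu)/N$ |
| $k\ge1$ | $\mu(1-r)$ | $\mu r$ | $(1-\mu)(1+\delta I(j=k))/(N+\delta)$ |

Let $\theta^*=(\boldsymbol e_0+\boldsymbol e_1)/2$ and $P=\theta^*\beta$, so that $P_{\mathsf x}=P_{\mathsf y}=\mu/2$. We have $\rho\le1/r$ on the special words and $\rho=1+\delta$ on the others. Thus $E_P\rho^2\le\mu/r^2+(1+\delta)^2\le3$. Also $\beta_{kj}\le2P_j$ for all $k,j$.

*Step 1: two events of constant probability.* Let $\mathcal A_1$ be the event that $d_{\mathsf x}/n$ and $d_{\mathsf y}/n$ lie in $[\mu/3,2\mu/3]$ and that no ordinary word is repeated. Since $n\mu\ge(1-\alpha)\sqrt n/2000$, Chebyshev's inequality shows that the first requirement fails with probability tending to zero. The second fails with probability at most $\binom n2(1+\delta)/N<0.51$. Hence $\Pr(\mathcal A_1)\ge1/3$ when $n_0$ is large. On $\mathcal A_1$, at least $n/2$ different ordinary words occur.

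Let $\tau_i$ be the time of the $i$-th prior draw. Let $\mathcal A_2$ be the event that $m\ge1/q$ and $\tau_i\le16i/q$ for all $i$. The averages $\tau_i/i$ form a nonnegative reverse martingale with mean $1/q$. By Doob's maximal inequality,
$$\Pr(\mathcal A_2)\ge p^{\lceil1/q\rceil}-\frac1{16}\ge\frac1{16}.$$
On $\mathcal A_2$ we have $z\le m\le16/q$. For $t\ge m$ and $b=b_{t+1}\ge1$, we also have $t+1<\tau_{b+1}\le32b/q$. Therefore $\lambda_t\ge1/64$ for all $t\ge m$.

The two events are independent. From now on we assume both.

*Step 2: the likelihood spreads the weight.* Write $w=1-\theta_0$ and $v=r+(1-2r)w$. The mixture $\theta\beta$ gives probabilities $\mu v$ and $\mu(1-v)$ to the special words. For every $k\ge1$,
$$s_k(\theta)-s_0(\theta)=(1-2r)\Big(\frac{d_{\mathsf x}}{nv}-\frac{d_{\mathsf y}}{n(1-v)}\Big)+\zeta_k,\qquad|\zeta_k|\le\delta. \tag{16}$$
If $w\ge3/4$, then $v\ge0.7$, and the first term is at most $-0.15\mu$. So (16) is negative. By symmetry, it is positive if $w\le1/4$. Induction gives $t/4-1\le t\,w(\pi_t)\le3t/4+1$ for $t\le m$. In particular, $w(\pi_m)\in[1/5,4/5]$.

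For $k\ge1$, the score has the form
$$s_k(\theta)=c_1(\theta)+\frac{\delta\,d_k}{n\,(c_2(\theta)+\delta\theta_k)},$$
where $c_1$ and $c_2>0$ do not depend on $k$. A topic $k\ge1$ chosen at one of the iterations $2,\dots,m$ therefore has $d_k=1$, and has the least weight among the topics with this property. That weight is at most $2/n$. Allowing for the last time each topic is chosen, we obtain
$$\pi_{m,k}\le\frac2n+\frac1m\le\frac3z\qquad(k\ge1).$$

*Step 3: only topic $0$ is chosen afterwards.* Let $t\ge m$, and suppose that iterations $m+1,\dots,t$ all chose topic $0$. At $\pi_t$ we then have
$$\pi_{t,0}\ge\frac15,\qquad\pi_{t,k}\le\frac{3m}{zt}\quad(k\ge1),\qquad v\ge0.19\,\frac mt .$$
By (16), $s_k-s_0\le4\mu t/m$. On the other hand,
$$\gamma\lambda_t\Big(\frac1{\pi_{t,k}}-\frac1{\pi_{t,0}}\Big)\ge\frac\gamma{64}\Big(\frac{zt}{3m}-5\Big)\ge\frac{\gamma zt}{256\,m}>\frac{7\mu t}m .$$
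So topic $0$ is the unique maximizer of (3), and the induction continues.

*Step 4: the loss.* For a suitable $C_0$, the hypothesis on $T$ implies $T\ge16/(qr)$. Then $w(\pi_T)\le m/T\le r$, and so $v\le2r$. The ordinary words have total probability $1-\mu$ under both $P$ and $\pi_T\beta$, so their contribution to the loss is nonnegative. Hence
$$\operatorname{Loss}(\pi_T)\ge\frac\mu2\log\frac1{4v(1-v)}\ge\frac\mu4\log\frac1{64\mu}\ge\frac{1-\alpha}{8000}\,\psi(z/n).$$
Finally, $\psi(z/n)=\psi(1/(nq))$ and $\Pr(\mathcal A_1\cap\mathcal A_2)\ge1/48$. ∎

The large ratios on the special words are needed only for the logarithm. With the fixed value $r=1/50$, all ratios are at most $49$, and the same proof gives the lower bound $c\min(1,1/(nq))$.

**Proof of Theorem 1, part 2:** If $q\ge n^{-1/2}$, then $\psi(q)\ge\psi(1/(nq))$ and $\psi(q)\ge2/K$, and we apply Lemma 6. If $q\le n^{-1/2}$, then $\psi(1/(nq))\ge\psi(q)$, and we apply Lemma 7. In both cases $R_T(p)$ is at least a constant times the sum of the first two terms of $\mathcal E$. Inequality (15) supplies the third. ∎

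### 4.3 The Best Parameter and Comparison with Other Estimators

Write $R_\infty(p)=\limsup_{T\to\infty}R_T(p)$.

**Corollary 1 (Square-root law).** *Let $n\to\infty$, with $K=K_n\ge n^2$ and $\log K=o(n)$.*

1. *$R_\infty(p_n)\to0$ if and only if $1-p_n\to0$ and $n(1-p_n)\to\infty$.*
2. *If $\log K\le(\log n)^2$, then $\inf_pR_\infty(p)=\Theta((\log n)/\sqrt n)$. A sequence $p_n$ attains this order if and only if $1-p_n=\Theta(n^{-1/2})$.*
3. *The choice $p=1-n^{-1/2}$ is within a factor $O(\sqrt{\log n})$ of the minimax risk over all estimators of $\theta$. It is within a constant factor if $\log K\ge(\log n)^2$.*

**Proof:** Part 1 follows directly from Theorem 1. For part 2, put $\kappa=\max(q\sqrt n,\,1/(q\sqrt n))$. The larger of $\psi(q)$ and $\psi(1/(nq))$ is $\psi(\kappa/\sqrt n)$, and
$$\tfrac12\min(\kappa,n^{1/4})\le\frac{\psi(\kappa/\sqrt n)}{\psi(1/\sqrt n)}\le\kappa .$$
The ratio is therefore bounded exactly when $\kappa$ is. Part 3 follows from Theorem 1 and (15). ∎

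**A positive floor.** On the domain $\theta_k\ge\epsilon$, the iterates are $\epsilon\mathbf 1+(1-K\epsilon)\pi_t$. Fix the instance, $n$, $p$ and $T$. There are finitely many possible histories, and along each of them the partial derivatives converge as $\epsilon\to0$ to those used by Algorithm 1. For small $\epsilon$, the choices are thus those of Algorithm 1 under some tie-breaking rule. Our bounds on each instance consequently hold in the limit $\epsilon\to0$.

**Exact MAP.** As $\epsilon\to0$, the exact maximizers of $g_1+g_2$ on this domain approach the set of vertices. Indeed, $g_1$ is bounded, and $g_2\ge(1-\alpha)(K-1)\log(1/\epsilon)$ at a vertex of the domain. If two coordinates stay away from zero, then $g_2\le(1-\alpha)(K-2)\log(1/\epsilon)+O(1)$. By (14), exact MAP has limiting loss at least $(1-1/K)/12$ on the instance of Lemma 6, whatever the document length. On that instance, well-tuned G-OPE is consistent although the estimator it was designed to compute is not.

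**A shorter first step.** The failure of OPE does not depend on the first step having length one. Suppose the steps are $1/(t+1)$, the start is uniform, $p\ge1/2$ and $K\ge n^2$. After $t$ iterations, an unused topic has weight $1/(K(t+1))$, and a used topic has weight at least $1/(t+1)$. Once the prior has been drawn, $\lambda_t(t+1)\ge1$, so their penalties in (3) differ by at least $\gamma(K-1)$. For large $n$ this exceeds every likelihood score of the topics (13). No new topic is chosen, and Lemma 6 holds with $48$ in place of $12$.

## 5 Conclusion

The Bernoulli parameter of G-OPE sets a random budget of about $1/(1-p)$ topics. A small budget costs $\psi(1-p)$ in predictive risk, and a large one lets the prior destroy $\psi(1/(n(1-p)))$ of the fit. Both costs are attained, and they balance when $1-p$ is of order $n^{-1/2}$. This gives a precise form to the suggestion in [14] that the parameter should depend on document length.

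The law concerns worst-case inference with given topics. The upper bound holds for every $K$, but the matching lower bound needs many topics and a long run. It does not predict the best values reported in [14], where $K=100$, $T=50$ and the topics are learned at the same time. The sharp law for small $K$, and the effect of $p$ on topic learning, remain open.

## 6 Auxiliary Estimates

**Proof of Lemma 2:** Evaluating at $\theta^*$ gives $Z\ge0$, and $\operatorname{Loss}\ge0$ gives $h\ge-Z$. For the expectation we follow the standard argument used in [10]. Let $j_1,\dots,j_n$ be the words of the document and $\varepsilon_1,\dots,\varepsilon_n$ independent random signs. Since $Z=\sup_\theta(\hat E-E_P)\log u(\theta)$, symmetrization gives
$$EZ\le\frac2nE\sup_\theta\sum_i\varepsilon_i\log\tilde u_{j_i}(\theta),\qquad\tilde u_j(\theta)=\frac{(\theta\beta)_j}{\min_k\beta_{kj}}\in[1,\rho_j].$$
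Replacing $u$ by $\tilde u$ here only adds a term of mean zero that does not depend on $\theta$. The logarithm is 1-Lipschitz on $[1,\infty)$, so the contraction principle allows us to remove it. The remaining sum is linear in $\theta$, and its supremum is attained at one of the $K$ vertices. Given the document, the sum at each vertex is sub-Gaussian with variance parameter at most $nL$. Hence
$$EZ\le\frac2nE\sqrt{2nL\log K}\le2\sqrt{\frac{2B\log K}n}.\qquad∎$$

**Proof of Lemma 3:** Given $m\in[1,t]$, write $a_{t+1}=m+a'$ and $b_{t+1}=1+b'$, where $a'\sim\mathrm{Binomial}(t-m,p)$ and $b'=t-m-a'$. Shifting the index in the binomial sum gives
$$E\frac{b'}{1+a'}\le\frac qp,\qquad E\frac1{1+a'}\le\frac1{p(t-m+1)} .$$
Also $1/(m+a')\le1/m$ and $\max(m,t-m+1)\ge(t+1)/2$. Thus $E[1/(m+a')]\le2/(p(t+1))$, and the first claim follows. The second follows from the first because $\Pr(m\le t)\le q(t+1)$.

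For the third, put $X=b_{t+1}-q(t+1)$, so that $\lambda_t-1=X/(qa_{t+1})$ when $a_{t+1}>0$. If $|X|\le q(t+1)/2$, then $a_{t+1}\ge(t+1)/4$. Otherwise $1\le2|X|/(q(t+1))$. In both cases $\xi_t\le4|X|/(q(t+1))$, and $E|X|\le\sqrt{q(t+1)}$. ∎
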